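# Minimax Rates for Human-Machine Decision Making with Private Information and Implicit Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordt and von Luxburg (2022) model algorithmic advice as a contextual bandit with two players. A machine with $N_1$ policies sends one of $M$ recommendations, and a human with $N_2$ policies takes one of $K$ actions. Their lower bound $\sqrt{TN_1}$ forbids the human to signal, and their upper bound $\sqrt{TKN_1\ln(N_1N_2)}$ lets her control the machine. We remove both assumptions. For all alphabets, the minimax regret is $\min\{T,\sqrt{T\min\{N_1K,N_2M,N_1N_2\}}\}$ up to logarithmic factors that do not depend on $T$. For rich recommendations, long horizons and $N_2\ge K\max\{1,\ln^2K\}$, it is $\sqrt{TN_1K\ln(eN_2/K)}$ up to universal constants. For binary recommendations and actions, we prove their conjectured lower bound when the human controls the machine. For unrestricted players we prove it up to a factor $\sqrt{\ln N_1}$, and show that the proposed hard instance cannot supply this factor.

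## 1 Introduction

A program that advises a doctor sees only part of a case, and it reaches her through a fixed interface. Such interfaces differ widely in size:

1. An alarm transmits a single bit.
2. A risk score takes one of a few values.
3. An annotated image can take exponentially many values.

In each case, both sides have to learn which advice works with which response. Bordt and von Luxburg (2022), henceforth BvL, formalize this as a two-player bandit problem and show that private information can make it hard.

Their lower bound assumes that the human follows a single fixed rule. But two cooperating players could also use recommendations and actions to tell each other what they have seen. Does the problem remain hard if they do? How does the answer depend on the interface? BvL expect that signalling does not help, and they conjecture that even a one-bit interface is hard. Our results are as follows.

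- We give a *lower bound for arbitrary pairs of algorithms*, for all alphabets and horizons (Theorem 1). For rich recommendations we also obtain the logarithmic factor (Theorem 2).
- We give an *upper bound that needs no coordination device* (Theorem 3). Together, these bounds identify the minimax rate (Corollary 4).
- We show that *treatment recommendations are hard* (Theorems 1 and 5). One logarithmic factor remains open, and Proposition 6 shows that the candidate instance of BvL does not produce it.

## 2 The model: One player recommends, the other acts

### 2.1 Formal setup

In each of $T$ rounds, two contexts and a reward vector are drawn i.i.d. from an unknown distribution. Player 1 (the machine) sees $x_t$ and sends $r_t\in\mathcal R$. Player 2 (the human) sees $z_t$ and $r_t$, and picks $a_t\in A$. Both then see $a_t$ and its reward $y_t\in[0,1]$.

Player 1 holds $N_1$ policies $f_i$ and Player 2 holds $N_2$ policies $g_j$. The pair $(i,j)$ plays $g_j(f_i(x),z)$. If $V^\star$ is the best expected reward of a pair, the regret is $TV^\star-\mathbb E\sum_ty_t$. The minimax regret $R_T$ is the infimum over pairs of algorithms of the supremum over distributions and policy classes.

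Throughout, $M=|\mathcal R|\ge2$ and $K=|A|\ge2$ are finite, and $N_1N_2\ge2$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We write $a\wedge b=\min\{a,b\}$ and

$$\phi(K,N)=(K\wedge N)\ln\frac{eN}{K\wedge N},\qquad \psi(K,N)=(K\wedge N)\ln\Big(e+\frac N{K\ln K}\Big).$$

If $N\le K$ or $N\ge K\ln^2K$, then $\phi\asymp\psi$. In between, their ratio is $O(\ln\ln K)$.

### 2.2 What the players may do

**Implicit communication.** The definition of $R_T$ allows any code that the players agree on in advance. They need not follow their policies. Our lower bounds even allow shared randomness and common knowledge of both policy classes. Our upper bound uses neither.

**Control.** BvL also study a variant in which Player 2 names a policy before each round and Player 1 must execute it. We denote its minimax regret by $R_T^{\rm ctrl}$.

## 3 Known baselines for the regret

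Theorem 3 of BvL gives a lower bound of order $\sqrt{TN_1}$ for $N_2=1$, $K=2$ and $M=N_1$, provided that Player 2 never departs from her policy. Their Theorem 4 shows that the P2-EXP4 algorithm achieves

$$R_T^{\rm ctrl}\le\sqrt{2TKN_1\ln(N_1N_2)}.$$

The limited-advice algorithm of Kale (2014), with one group of experts per machine policy, already improves this to $C\sqrt{TN_1\phi(K,N_2)}$.

None of these results concerns $R_T$ itself. The only earlier lower bounds on $R_T$ that we know of come from single-player bandits. For fixed $K$, they are logarithmic in the number of policies.

## 4 Lower bounds for players who may signal

Our first result holds for every interface. The Supplement contains all proofs.

**Theorem 1 (Lower bound for all alphabets and horizons).**

$$R_T\ge c\min\left\{T,\ \sqrt{\frac{TN_1(K\wedge N_2)}{\ln M}},\ \sqrt{\frac{TN_2(M\wedge N_1)}{\ln K}}\right\}.$$

In the hard instance, the reward is weakly correlated with the product of one feature of the machine and one feature of the human. To find these features the players must communicate, and their few bits are spread over many candidates.

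Counting bits loses logarithmic factors. To recover them, we make signalling expensive. In half of the rounds the machine is *tested* without knowing it, and the test can only be passed reliably by transmitting the advice of some policy.

**Theorem 2 (Sharp lower bound for rich recommendations).** *If $\ln M\ge(N_1N_2K)^2$ and $T\ge N_1N_2K\ln^2M$, then*

$$R_T\ge c\sqrt{TN_1\,\psi(K,N_2)}.$$

Recommendations of polynomially many bits and a polynomial horizon thus suffice. For $N_2=1$ and $K=2$, we obtain the bound $\sqrt{TN_1}$ of BvL without their assumption on Player 2, on a larger alphabet. In general, the theorem shows that the learning costs of the two players *multiply*.

## 5 Optimal learning for a human who cannot control the machine

The players can coordinate through the rewards, which both of them see.

> **Algorithm Common-Index.** Set $\Gamma=\sqrt{T\phi(K,N_2)/N_1}$ and create four *slots* for each policy of Player 1. In every round:
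>
> 1. A slot that has earned total reward $S$ in $n$ uses gets the index $(S+\Gamma)/n$. Unused slots get the index $\infty$.
> 2. Both players select the slot with the largest index, breaking ties in a fixed order.
> 3. Player 1 follows the policy of this slot.
> 4. Player 2 advances the slot's own copy of Kale's algorithm on her policies. Each copy is restarted in epochs of length $1,2,4,\dots$

The roles can be exchanged. Each slot then fixes a policy of Player 2, and Player 1 learns with the recommendations as arms.

**Theorem 3 (Upper bound without a coordination device).**

$$R_T\le C\sqrt{T\min\{N_1\phi(K,N_2),\ N_2\phi(M,N_1)\}}.$$

Theorems 1–3 and the trivial bound $R_T\le T$ give our main conclusion.

**Corollary 4 (Minimax rates).** *Let $D=\min\{N_1K,N_2M,N_1N_2\}$. For all parameters,*

$$c\min\Big\{T,\sqrt{TD/\ln(MK)}\Big\}\le R_T\le C\min\Big\{T,\sqrt{TD\ln(N_1N_2)}\Big\}.$$

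*Under the conditions of Theorem 2, if $N_2\le K$ or $N_2\ge K\ln^2K$, then*

$$R_T\asymp\sqrt{TN_1\,\phi(K,N_2)}.$$

## 6 Are treatment recommendations any easier?

Let $M=K=2$ and $N_1=N_2=N$. Conjecture 7 of BvL asserts that the bound $\sqrt{TN\ln N}$ of P2-EXP4 is tight. Since regret is at most $T$, we read this for $T\ge N\ln N$. Corollary 4 gives

$$c\sqrt{TN}\le R_T\le C\sqrt{TN\ln N}.\tag{1}$$

Hence no pair of algorithms has regret logarithmic in $N$. We can prove the remaining factor in two settings.

**Theorem 5 (Sharp lower bounds for binary recommendations).** *Let $M=2$.*

*(a) For all $T,N_1,N_2,K$,*
$$R_T^{\rm ctrl}\ge c\min\Big\{T,\sqrt{TN_1\psi(K,N_2)}\Big\}.$$

*(b) If $N_2\ge N_1K\ln K$ and $T\ge N_2^5$, then*
$$R_T\ge c\sqrt{TN_1K\ln\Big(e+\frac{N_2}{N_1K\ln K}\Big)}.$$

Part (a) proves the conjecture for the protocol in which P2-EXP4 runs. Part (b) concerns unrestricted players. For $K=2$, it matches Theorem 3 as soon as $N_2\ge2N_1^{1+\varepsilon}$. The rate is then $\sqrt{TN_1\ln N_2}$, up to a factor that depends only on $\varepsilon$.

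For unrestricted players with $N_1=N_2$, we do not close the gap in (1). However, the instance proposed in Supplement D of BvL cannot close it either.

**Proposition 6 (The candidate instance is too easy).** *On that instance, for every known gap $\Delta$, the players can achieve regret $C\sqrt{TN}$.*

The players exchange majority votes of their remaining policies and repeatedly discard half of them.

## 7 Related Literature

For a single player with $N$ experts, Kale (2014) proves the upper bound $\sqrt{TK\ln(N/K)}$. Matching lower bounds are due to Ito (2024) for proper learners and to Chase et al. (2025) for general learners facing an adaptive adversary. Both build on Chen et al. (2024). From these works we take the division of actions into binary blocks and the comparison of a null instance with a mixture. Chase et al. conjecture that an oblivious adversary suffices. With $N_1=1$, Theorem 5(a) confirms this for $N\ge K\ln^2K$, using i.i.d. data.

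Common-Index is a variant of known methods for combining bandit algorithms. Enlarged confidence bonuses and independent copies appear in Arora et al. (2021) and Cutkosky et al. (2020). Kao et al. (2022) use such bonuses to coordinate a leader and a follower. Our version avoids the logarithmic factors in their guarantees.

Our lower bounds use the information-theoretic approach to communication complexity (Bar-Yossef et al., 2004). The closest work is Hadar et al. (2019), who show that one bit yields $O(\Delta^2)$ information about a correlation of size $\Delta$. Lemma 8 is a relative of their inequality that holds for each transcript separately. This lets us restrict it to adaptively chosen rounds. Tan and Han (2026) give lower bounds for sparse cross-covariances under non-interactive communication.

Our tests adapt ideas from hardness of approximation, namely decoding from large Fourier coefficients (Håstad, 2001) and the noisy dictatorship test (Khot et al., 2007). The index gadget in our instances is standard in lifting theorems (Göös et al., 2017). Proposition 6 combines median elimination (Even-Dar et al., 2002) with the two-sided halving of Håstad and Wigderson (2007).

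## 8 Discussion

**The role of the interface.** Up to logarithmic factors, the best worst-case strategy is for one player to try policies one by one while the other learns efficiently. Comparing $N_1K$ with $N_2M$ determines who should take which role.

**What remains open.** Besides the gap in (1), a factor $\sqrt{\ln\ln K}$ remains in Theorem 2 when $K<N_2<K\ln^2K$. We have not optimized the thresholds on $M$ and $T$. Unlike the guarantee for P2-EXP4, Theorem 3 relies on the i.i.d. assumption.

---

# Supplement

## A Proofs of the results

### A.1 The hard instances

Fix integers $k,B,m\ge1$ with $2k\le K$ and $2mB\le M$, and fix $0<\Delta\le1/8$. Let $\mathcal S=\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$ and $\ell=\ln(2m)$.

Regard $[B]\times\mathcal S$ as a subset of $\mathcal R$, and $[k]\times\{\pm1\}$ as a subset of $A$. Surplus actions are paid like $(1,+1)$, so every action has a *block* $\alpha$ and a *sign* $s$. Policies respond arbitrarily to surplus recommendations.

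We use $n_1\le N_1$ *rows* $i$ with labels $b(i)\in[B]$, and $n_2\le N_2$ *columns* $j$ with labels $\alpha(j)\in[k]$. On each side, all labels are equally frequent. The contexts have independent uniform coordinates $x^i\in\mathcal S$ and $z^{j,b}\in\{\pm1\}^m$. The policies are

$$f_i(x)=(b(i),x^i),\qquad g_j((b,u),z)=\big(\alpha(j),\langle u,z^{j,b}\rangle\big).$$

We pad the classes with policies that agree almost surely with existing ones.

Action $(\alpha,s)$ pays $(1+s\sigma^\alpha)/2$. Under $P_0$, the $\sigma^\alpha$ are independent fair signs. For $\theta=(i,j)$ in a set $\Theta$ of pairs, $P_\theta$ differs only in that $\sigma^{\alpha(j)}$ has conditional mean $\Delta u^\theta$ given the contexts, where $u^\theta=\langle x^i,z^{j,b(i)}\rangle$.

In a *tested* instance, a fair coin seen only by Player 2 makes each round either *ordinary*, as above, or a *test*. In a test, a pair $(\omega,s^\star)$ is drawn given $x$, independently of $z$ and $\theta$. Player 2 sees $\omega$, and an action pays $1$ if its sign is $s^\star$ and $0$ otherwise. Our tests will be such that every pair in $\Theta$ is optimal for the test among all one-round rules. In an untested instance, all rounds are ordinary.

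Consequently, there is a number $v$ with the following property:

> $(*)$ The best one-round rule earns $v$ under $P_0$ and $v+\gamma$ under $P_\theta$, and a policy pair attains this value. Here $\gamma=\Delta/2$ without tests and $\gamma=\Delta/4$ with tests.

We bound $\frac12(\mathrm{Reg}_0+\operatorname{avg}_\theta\mathrm{Reg}_\theta)$ from below, so we may fix all random seeds and treat the algorithms as deterministic. Both terms are nonnegative by $(*)$.

Let $\alpha_t,s_t$ be the block and sign of $a_t$, and let $\sigma_t=s_t(2y_t-1)$. The likelihood ratio of all contexts and observations is

$$\Lambda_\theta=\prod_{t\text{ ordinary},\ \alpha_t=\alpha(j)}(1+\Delta\sigma_tu_t^\theta).$$

A *record* $H$ is a function of these data that includes the rewards. On $H$, the uniform mixture of the $P_\theta$ has likelihood ratio $\bar L=\operatorname{avg}_\theta\mathbb E_0[\Lambda_\theta\mid H]$.

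**Lemma 7 (From indistinguishability to regret).** *If $\mathbb E_0[\bar L\wedge1]\ge1/4$ and $\Delta^2T\ge640$, then $\operatorname{avg}_\theta\mathrm{Reg}_\theta\ge\Delta T/128$.*

*Proof.* Let $\mu_t$ be the conditional mean of $y_t$ given all earlier rounds. The martingale sum $\mathcal M=\sum_t(y_t-\mu_t)$ has variance at most $T/4$. Let $E=\{\sum_ty_t\le Tv+\gamma T/2\}$.

By $(*)$ and Chebyshev's inequality, $P_0(E^c)\le1/(\gamma^2T)$. Hence $\operatorname{avg}_\theta P_\theta(E)\ge1/4-1/(\gamma^2T)$.

Under $P_\theta$, the sum $\sum_t(v+\gamma-\mu_t)$ is nonnegative. It is at least $\gamma T/4$ on $E\cap\{\mathcal M\ge-\gamma T/4\}$, and $P_\theta(\mathcal M<-\gamma T/4)\le4/(\gamma^2T)$. Since $\gamma^2T\ge40$, the average regret is at least $\frac{\gamma T}4(\frac14-\frac5{40})$. ∎

If $\Delta^2T<640$, the minimax regret is at least $c\sqrt T\ge c'\Delta T$ anyway. Indeed, both protocols contain the two-armed Bernoulli bandit, whose minimax regret is at least $c\sqrt T$ (Auer et al., 2002). To prove a lower bound $c\Delta T$, it therefore suffices to show $\mathbb E_0[\bar L\wedge1]\ge1/4$.

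### A.2 What a transcript reveals about a correlation

**Lemma 8 (Inequality for a fixed transcript).** *Let $U\in\mathcal S^T$ and $W\in(\{\pm1\}^m)^T$ be independent, with arbitrary laws. Let $d_t$ be the expected KL divergence of the law of $U_t$ given $U_{<t}$ from the uniform law. Define $d_t'$ likewise for $W$. For any constants $\varsigma_t\in\{0,\pm1\}$,*

$$\ln\mathbb E\prod_t\big(1+\Delta\varsigma_t\langle U_t,W_t\rangle\big)\ge\Delta\sum_t\varsigma_t\mathbb E\langle U_t,W_t\rangle-\frac{C\Delta^2}{\sqrt\ell}\sum_t\varsigma_t^2(d_t+d_t').$$

*Proof. Step 1: one coordinate.* Let $u\in\mathcal S$ and $w\in\{\pm1\}^m$ be random, with means $\bar u,\bar w$ and divergences $d,d'$ from uniform. Put $\lambda=\ell/2$, so that $2m=e^{2\lambda}$. We use the variational inequality $\mathbb E_pF\le\mathrm{KL}(p\|\mathrm{unif})+\ln\mathbb E_{\rm unif}e^F$ four times.

- With $F=\langle\bar w,w\rangle$, it gives $\|\bar w\|^2\le2d'$.
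- With $F=\lambda\langle u,\bar u\rangle$, we have $\ln\mathbb E_{\rm unif}e^F\le\frac{\lambda^2e^\lambda}{2m}\|\bar u\|^2\le\frac\lambda2\|\bar u\|^2$. Thus $\|\bar u\|^2\le4d/\ell$.
- With $F=\lambda\langle u,\bar w\rangle^2$, we have $\ln\mathbb E_{\rm unif}e^F\le\frac{e^\lambda}m\|\bar w\|^2\le3d'$. Thus $\mathbb E\langle u,\bar w\rangle^2\le2(d+3d')/\ell$.
- With $F=\langle\bar u,w\rangle^2/(4\|\bar u\|^2)$, for $\bar u\ne0$, sub-Gaussianity gives $\mathbb E_{\rm unif}e^F\le\sqrt2$. Thus $\mathbb E\langle\bar u,w\rangle^2\le2\|\bar u\|^2+4d'\|\bar u\|^2$. This expectation is also at most $1$, so it is at most $2\|\bar u\|^2+2\|\bar u\|\sqrt{d'}$.

Since $\ell\ge\ln2$, these bounds imply

$$\mathbb E\langle u,\bar w\rangle^2+\mathbb E\langle\bar u,w\rangle^2\le C(d+d')/\sqrt\ell.\tag{2}$$

*Step 2: a coupling.* Let $p_t,q_t$ be the laws of $U_t,W_t$ given their own pasts, with means $\bar U_t,\bar W_t$. Put

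$$\kappa_t=\varsigma_t\langle U_t-\bar U_t,W_t-\bar W_t\rangle\in[-4,4].$$

Let $Q$ have density $\prod_t(1+\Delta\kappa_t)$ with respect to the law of $(U,W)$. Under $Q$, given both pasts, $(U_t,W_t)$ has law $(1+\Delta\kappa_t)\,p_t\otimes q_t$. Its marginals are $p_t$ and $q_t$, so $Q$ preserves the laws of $U$ and of $W$.

Let $\delta_t=\langle U_t,\bar W_t\rangle+\langle\bar U_t,W_t\rangle-\langle\bar U_t,\bar W_t\rangle$. By a change of measure and Jensen's inequality, the left side of the lemma is at least

$$\sum_t\mathbb E_Q\ln\Big(1+\frac{\Delta\varsigma_t\delta_t}{1+\Delta\kappa_t}\Big).$$

Each argument of the logarithm is at least $(7/8)/(3/2)>1/2$, and $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$. Given both pasts, term $t$ is therefore at least

$$\Delta\varsigma_t\langle\bar U_t,\bar W_t\rangle-2\Delta^2\varsigma_t^2\,\mathbb E_{p_t\otimes q_t}\delta_t^2.$$

By independence, $\mathbb E_{p_t\otimes q_t}\delta_t^2$ is at most the left side of (2) for $p_t,q_t$. Because $Q$ preserves the marginals, its $Q$-expectation is at most $C(d_t+d_t')/\sqrt\ell$.

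*Step 3: the first-order term.* Consider the vectors $F=(\varsigma_t\bar U_t)_t$ and $G=(\varsigma_t^2\bar W_t)_t$. Let $F_n,G_n$ be their Doob martingale increments in the filtrations of $U$ and of $W$. Under $Q$, these remain martingale differences in the joint filtration. Hence

$$\mathbb E_Q\langle F,G\rangle-\langle\mathbb EF,\mathbb EG\rangle=\sum_n\mathbb E_Q\langle F_n,G_n\rangle.$$

Given both pasts, term $n$ equals $\Delta\,\mathbb E_{p_n\otimes q_n}[\kappa_n\langle F_n,G_n\rangle]$. By Cauchy–Schwarz and Step 1, the sum has absolute value at most

$$4\Delta\sqrt{\mathbb E\|F\|^2\,\mathbb E\|G\|^2}\le\frac{C\Delta}{\sqrt\ell}\sum_t\varsigma_t^2(d_t+d_t').$$

Finally, $\langle\mathbb EF,\mathbb EG\rangle=\sum_t\varsigma_t\mathbb E\langle U_t,W_t\rangle$. ∎

We now apply this to records. Write $X=(x_t)_t$ and $Z=(z_t)_t$, with coordinate sequences $X^i$ and $Z^{j,b}$. All information quantities refer to $P_0$.

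Call a record *one-sided* if it is built entry by entry, and the $P_0$-law of each entry, given $X$, $Z$ and the earlier entries, depends on at most one of $X,Z$. The joint law then factorizes, so $X$ and $Z$ are independent given any prefix of the record. An entry whose law does not depend on $X$ contributes nothing to the chain rule for $I(X;H)$, and likewise for $Z$.

Let $d_t^i$ be the quantity $d_t$ for the law of $X^i$ given $H$. Since the coordinates are independent a priori,

$$\sum_{i,t}\mathbb E_0d_t^i=\sum_iI(X^i;H)\le I(X;H),\qquad\sum_{j,b}I(Z^{j,b};H)\le I(Z;H).\tag{3}$$

Let $\mathcal T$ be a set of ordinary rounds that is determined by a one-sided record $H$. Suppose that membership of round $t$ is decided before $y_t$ is drawn. Applying Lemma 8 conditionally on $H$ gives

$$-\mathbb E_0\ln\mathbb E_0\Big[\prod_{t\in\mathcal T}(1+\Delta\sigma_tu_t^\theta)\,\Big|\,H\Big]\le\frac{C\Delta^2}{\sqrt\ell}\Big(\mathbb E_0\sum_{t\in\mathcal T}d_t^i+I(Z^{j,b(i)};H)\Big).\tag{4}$$

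The first-order term has mean zero because $\sigma_t$ is a fresh fair sign.

### A.3 Proof of Theorem 1

Use no tests. Take $m=1$, $k=\lfloor K/2\rfloor\wedge N_2$ and $B=\lfloor M/2\rfloor\wedge N_1$. Let $n_1=B\lfloor N_1/B\rfloor\ge N_1/2$ and $n_2=k\lfloor N_2/k\rfloor\ge N_2/2$, and let $\Theta$ contain all pairs.

The record $H=(r_t,a_t,y_t)_t$ is one-sided, with $I(X;H)\le T\ln M$ and $I(Z;H)\le T\ln K$. Apply (4) with $\mathcal T=\{t:\alpha_t=\alpha(j)\}$. Each round lies in $\mathcal T$ for a fraction $1/k$ of the columns. By (3), the laws of $H$ satisfy

$$\operatorname{avg}_\theta\mathrm{KL}(P_0\|P_\theta)\le C\Delta^2T\Big(\frac{\ln M}{n_1k}+\frac{\ln K}{n_2B}\Big).$$

Choose the largest $\Delta\le1/8$ for which the right side is at most $1/2$. Convexity and Pinsker's inequality give $\mathbb E_0[\bar L\wedge1]\ge1/2$. Hence $R_T\ge c\Delta T$, which is the claim. ∎

### A.4 Gaining the logarithm

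From now on $B=1$ and $n_1=N_1$. The set $\Theta$ consists of $N_1k$ *groups* $G=(i,\alpha)$. Each group contains $n$ pairs with row $i$ and column label $\alpha$, and all columns occur equally often in $\Theta$. For a small constant $c_0$, set

$$\rho=\frac n{\ln K},\qquad\beta=c_0\ln(e+\rho),\qquad\tau=\Big\lceil\frac{10T}{N_1k}\Big\rceil,\qquad\Delta=\frac18\wedge\sqrt{\beta/\tau}.$$

Then

$$\Delta^2T\le\beta N_1k,\qquad\Delta T\ge c\sqrt{c_0}\,\min\Big\{T,\sqrt{TN_1k\ln(e+\rho)}\Big\}.\tag{5}$$

In every round, the analysis will *declare* a row $i_t$ as a function of the earlier rounds and $x_t$. Round $t$ is *public* for $G$ if it is ordinary and $(i_t,\alpha_t)=G$. Split $\Lambda_\theta=\Lambda_\theta^{\rm pub}\Lambda_\theta^{\rm priv}$, where the first factor collects the rounds that are public for the group of $\theta$.

For a record $H$ that determines every $\Lambda_\theta^{\rm pub}$, let

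$$L_\theta'=\mathbb E_0[\Lambda_\theta^{\rm priv}\mid H],\qquad\eta=\operatorname{avg}_\theta\mathbb E_0[-\ln L_\theta'].$$

**Lemma 9 (Public rounds).** *Suppose that $\eta\le C_1\beta/(e+\rho)$. If $c_0$ is small enough in terms of $C_1$, then $\mathbb E_0[\bar L\wedge1]\ge1/4$.*

*Proof.* Fix $G=(i,\alpha)$. Let $J_t'$ indicate that $t$ is among the first $k\tau$ rounds with declared row $i$. Let $J_t$ indicate that, in addition, $t$ is among the first $\tau$ public rounds of $G$. For $\theta\in G$, define the $P_0$-martingale

$$\tilde\Lambda_{\theta,t}=\prod_{t'\le t}(1+\Delta J_{t'}\sigma_{t'}u_{t'}^\theta).$$

Its final value $\tilde\Lambda_\theta$ has second moment at most $(1+\Delta^2)^\tau\le e^\beta$. Let $\bar\Lambda_G$ be the average of these final values over $G$. Put

$$V_t=\sum_{\theta\in G}\tilde\Lambda_{\theta,t-1}^2,\qquad\xi_t=V_t^{-1/2}\sum_{\theta\in G}\tilde\Lambda_{\theta,t-1}u_t^\theta.$$

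Orthogonality of martingale increments gives

$$\mathbb E_0(\bar\Lambda_G-1)^2=\frac{\Delta^2}{n^2}\sum_t\mathbb E_0[J_tV_t\xi_t^2].$$

Player 2 chooses her block after seeing $z_t$, so $J_t$ may depend on $\xi_t$. We therefore use

$$J_t\xi_t^2\le2\ln(4k)\,J_t+J_t'\big(\xi_t^2-2\ln(4k)\big)_+.$$

Given the earlier rounds and $x_t$, both $J_t'$ and $V_t$ are fixed, and the $u_t^\theta$ with $\theta\in G$ are independent fair signs. Integrating Hoeffding's bound $P(\xi_t^2>a)\le2e^{-a/2}$ shows that the positive part has conditional mean at most $1/k$.

We have $\sum_tJ_t\le\tau$ and $\sum_tJ_t'\le k\tau$. Doob's inequality gives $\mathbb E_0\max_tV_t\le4ne^\beta$. The variance of $\bar\Lambda_G$ is thus at most $C\beta e^\beta/\rho$. By convexity, it is also at most $e^\beta-1\le\beta e^\beta$. For $c_0\le1/2$ we conclude that

$$\mathbb E_0(\bar\Lambda_G-1)^2\le\frac{C\beta e^\beta}{e+\rho}\le Cc_0.\tag{6}$$

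Next, $\mathbb E_0L_\theta'=1$. The function $a-1-\ln a$ is nonnegative and exceeds $1/6$ for $a<1/2$. Hence $\operatorname{avg}_\theta P_0(L_\theta'<1/2)\le6\eta$.

On every outcome, at most a tenth of the groups have more than $\tau$ public rounds, and at most a tenth of the rows are declared more than $k\tau$ times. So $\tilde\Lambda_\theta=\Lambda_\theta^{\rm pub}$ throughout at least $4/5$ of the groups. Since $\bar L=\operatorname{avg}_\theta\Lambda_\theta^{\rm pub}L_\theta'$,

$$\bar L\wedge1\ge\frac12\Big(\frac45-\operatorname{avg}_G|\bar\Lambda_G-1|-\operatorname{avg}_\theta\tilde\Lambda_\theta\mathbf 1\{L_\theta'<1/2\}\Big).$$

By (6) and Cauchy–Schwarz, the right side has expectation at least $\frac25-C\sqrt{c_0}-\frac12\sqrt{6\eta e^\beta}$. Since $\eta e^\beta\le C_1c_0$, the claim follows. ∎

For tested instances, we use the following record $H$. In each round it lists, in this order:

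1. the type of the round;
2. the triple $(r_t,i_t,x_t^{i_t})$;
3. in a test, all of $x_t$ and then $\omega_t$;
4. the action and the reward.

At the end, it lists all $\Lambda_\theta^{\rm pub}$. Write $H_{<t}$ for the part before round $t$, and $\operatorname{Ent}$ for Shannon entropy. We require $i_t$ to be a function of $(H_{<t},r_t,x_t)$. Then $H$ is one-sided, since its final entry is a function of $Z$ and the earlier entries. Define the *excess information*

$$\mathcal E=\sum_t\big(\operatorname{Ent}(r_t,i_t,x_t^{i_t}\mid H_{<t})-\ell\big).$$

**Lemma 10 (Private rounds).** *If $T\ge|\Theta|^2$, then*

$$\eta\le\frac{C\beta}{\sqrt\ell}\Big(\frac{\mathcal E}T+\frac{N_1k\ln K}{n_2}\Big).$$

*Proof.* Given the earlier entries, each $\Lambda_\theta^{\rm pub}$ takes at most $T+1$ values. Hence

$$I(Z;H)\le T\ln K+|\Theta|\ln(T+1)\le CT\ln K.$$

The record lists $T'=T(1+\frac{N_1-1}2)$ coordinates $x_t^i$ in expectation. The chain rule gives $I(X;H)\le\mathcal E+\ell T'$. Every listed coordinate has $d_t^i=\ell$, so (3) yields

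$$\mathbb E_0\sum_{t\text{ ordinary}}\ \sum_{i\ne i_t}d_t^i\le\mathcal E.$$

Apply (4) to the ordinary rounds with $\alpha_t=\alpha(j)$ and $i_t\ne i$, and average over $\Theta$. This gives

$$\eta\le\frac{C\Delta^2}{\sqrt\ell}\Big(\frac{\mathcal E}{N_1k}+\frac{T\ln K}{n_2}\Big).$$

Now use (5). ∎

### A.5 Proof of Theorem 2

Take $m=\lfloor M/2\rfloor$, $k=\lfloor K/2\rfloor\wedge N_2$, $n=\lfloor N_2/k\rfloor$ and $n_2=kn$. Let $\Theta$ contain all pairs. Then $\rho\ge N_2/(K\ln K)$.

*The test.* Let $s^\star$ be a fair sign and $O=\{x^1,\dots,x^{N_1}\}$. The table $\omega\in\{\pm1\}^{\mathcal S}$ equals $s^\star$ on $O$ and has independent fair entries elsewhere. Every $g_j$ answers recommendation $r$ with the sign $\omega(r)$. Thus every pair always passes.

*Declaring a row.* Fix $H_{<t}$. Let $h_r(\omega)\in[-1,1]$ be the sign that Player 2 would play in a test with recommendation $r$ and table $\omega$, averaged over the $P_0$-law of $Z$ given $H_{<t}$. Expand

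$$h_r(\omega)=\sum_{S\subseteq\mathcal S}\hat h_r(S)\prod_{u\in S}\omega(u).$$

Given $H_{<t}$, the sequence $Z$ is independent of $(X,\omega_t,s_t^\star)$. Therefore

$$\mathbb E_0[s_t^\star s_t\mid H_{<t},X,\text{test}]=\sum_{S\subseteq O_t,\ |S|\text{ odd}}\hat h_{r_t}(S).\tag{7}$$

Form a list $\mathcal L_r$ by taking the first element of each nonempty $S$ with $|\hat h_r(S)|\ge2^{-N_1}$. By Parseval's identity, $|\mathcal L_r|\le4^{N_1}$. Let $i_t$ be the smallest $i$ with $x_t^i\in\mathcal L_{r_t}$. If there is none, set $i_t=1$. Let $\varepsilon_t$ be the probability that there is none.

In that event, (7) is at most $2^{N_1-1}2^{-N_1}=1/2$, so a test fails with probability at least $1/4$. Ordinary rounds have zero expected regret under $P_0$. It follows that $\sum_t\varepsilon_t\le8\,\mathrm{Reg}_0$.

*The excess information.* We can describe $x_t^{i_t}$ by saying whether it lies in $\mathcal L_{r_t}$ and then giving its position in the list or in $\mathcal S$. Hence

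$$\operatorname{Ent}(r_t,i_t,x_t^{i_t}\mid H_{<t})\le\ln M+\ln N_1+\ln2+N_1\ln4+\varepsilon_t\ell.$$

Since $\ln M-\ell\le1$, we get $\mathcal E/T\le CN_1+8\ell\,\mathrm{Reg}_0/T$.

If $\mathrm{Reg}_0>\sqrt{TN_1N_2K}$, we are done, because $\psi(K,N_2)\le CN_2$. Otherwise, the assumption on $T$ gives $\mathcal E/T\le CN_1$. We also have $T\ge|\Theta|^2$ and $\sqrt\ell\ge N_1N_2K/2$. By Lemma 10,

$$\eta\le C\beta\,\frac{N_1+N_1\ln K}{N_1N_2K}\le\frac{C\beta}{N_2}\le\frac{C\beta}{e+\rho}.$$

These constants do not depend on $c_0$. Lemma 9, Lemma 7 and (5) complete the proof. ∎

### A.6 Proof of Theorem 3

Write $\phi=\phi(K,N_2)$. We use Theorem 2 of Kale (2014, arXiv version) with all advice observed. For $N$ experts, $K$ arms and horizon $n$, it bounds the expected regret against each expert by

$$4\sqrt{n(K\wedge N)\log\frac{8N}{K\wedge N}}.$$

The algorithm follows an expert drawn from a distribution that depends only on earlier rounds.

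Since the data are i.i.d., we may generate an independent infinite run for every slot in advance. Let $S(n)$ be the reward of a slot after $n$ uses, and let $\mathrm{Def}(n)=nV^\star-S(n)$ be its deficit.

Consider a slot of the optimal policy of Player 1. Its deficit is a nondecreasing predictable process plus a martingale with bounded increments. Kale's bound, summed over the epochs, controls the first part. Doob's inequality controls the second. Thus

$$\mathbb E\max_{n'\le n}\mathrm{Def}(n')_+\le C\sqrt{\phi n}.$$

The index of this slot never falls below $V^\star-\zeta$, where $\zeta=\sup_{n\ge1}(\mathrm{Def}(n)-\Gamma)_+/n$. Markov's inequality on dyadic ranges of $n$ gives

$$P(\zeta>\varepsilon)\le\sum_{l\ge0}\frac{C\sqrt{\phi2^l}}{\Gamma+\varepsilon2^l}\le C\sqrt{\frac\phi{\Gamma\varepsilon}}.$$

Let $\zeta_\star$ be the minimum of $\zeta$ over the four independent slots of this policy. Then

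$$\mathbb E\zeta_\star\le\int_0^\infty\min\Big\{1,\Big(\frac{C\phi}{\Gamma\varepsilon}\Big)^2\Big\}\,d\varepsilon\le\frac{C\phi}\Gamma.$$

Every selected slot has index at least $V^\star-\zeta_\star$. If a slot is used $n+1$ times in total, its last selection therefore implies $\mathrm{Def}(n+1)\le\Gamma+n\zeta_\star+1$. Summing over the slots bounds the regret by

$$4N_1(\Gamma+1)+CT\phi/\Gamma.$$

For $T\ge N_1$, this is at most $C\sqrt{TN_1\phi}$. For $T<N_1$, that bound is trivial.

For the other term, fix $g_j$. Player 1 then faces an i.i.d. contextual bandit with $N_1$ experts and $M$ arms, where arm $r$ pays the reward of $g_j(r,z)$. The same proof applies. ∎

### A.7 Proof of Theorem 5

**Part (a).** Take $m=1$, no tests, and $k,n,\Theta$ as in A.5. Declare the row that Player 2 requests, and let $H$ be everything she sees. This record determines every $\Lambda_\theta^{\rm pub}$.

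Under $P_0$ and given $H$, the coordinates $x_t^i$ with $i\ne i_t$ remain independent fair signs. Hence $L_\theta'=1$ and $\eta=0$. Lemma 9, Lemma 7 and (5) give the claim.

**Part (b).** Take $m=1$, $k=\lfloor K/2\rfloor$, $n=\lfloor N_2/(N_1k)\rfloor$ and $n_2=N_1kn$. Each column $j$ now occurs in exactly one pair $(i(j),j)\in\Theta$. We have $\rho\ge N_2/(N_1K\ln K)\ge1$.

*The test.* Let $s^\star$ be a fair sign and $\omega^i=s^\star x^i\nu^i$, where the $\nu^i$ are independent signs with mean $1/2$. Policy $g_j$ answers with the sign $r\,\omega^{i(j)}$. Every pair in $\Theta$ thus has correlation $1/2$ with $s^\star$.

Consider an arbitrary rule $r=F(x)\in\{\pm1\}$. Any response of Player 2 has a mean sign of the form $h_0(\omega)+r\,h(\omega)$ with $|h|\le1$. Since $\omega$ is independent of $s^\star$, the correlation with $s^\star$ is

$$\sum_{|S|\text{ odd}}2^{-|S|}\hat F(S)\hat h(S)=:\tfrac12-\delta.$$

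Let $F^{(1)},h^{(1)}$ be the degree-one parts. With norms in $L^2$ of the uniform cube, put $a=1-\|F^{(1)}\|^2$ and $a'=1-\|h^{(1)}\|^2$. The correlation is at most $\frac12\langle F^{(1)},h^{(1)}\rangle+\frac18\sqrt{aa'}$. Therefore

$$\delta\ge\tfrac3{16}(a+a')+\tfrac14\|F^{(1)}-h^{(1)}\|^2.$$

In particular $\delta\ge0$, which establishes $(*)$. It also follows that $a\le6\delta$ and

$$\|F-h\|^2\le\|F^{(1)}-h^{(1)}\|^2+2(a+a')\le11\delta.$$

The theorem of Friedgut et al. (2002) states that a $\{\pm1\}$-valued $F$ with $\|F^{(1)}\|^2\ge1-a$ satisfies $\|F-\chi_F\|^2\le Ca$ for some signed coordinate $\chi_F(x)=\pm x^i$. Let $\chi$ be the signed coordinate nearest to $h$. Then

$$\|F-\chi\|\le2\|F-h\|+\|F-\chi_F\|\le C\sqrt\delta.\tag{8}$$

*Declaring a row.* In round $t$, let $F$ be the rule of Player 1 given its past. Obtain $h$ by averaging Player 2's response over $Z$ given $H_{<t}$, as in A.5. Then $\chi$ depends only on $H_{<t}$, and we declare its coordinate to be $i_t$.

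Under $P_0$, the regret of this round is $\mathbb E_0\delta/4$. By (8), the probabilities $\varepsilon_t=P_0(r_t\ne\chi(x_t))$ satisfy $\sum_t\varepsilon_t\le C\,\mathrm{Reg}_0$.

*The excess information.* Given $H_{<t}$, the triple $(r_t,i_t,x_t^{i_t})$ is determined by $x_t^{i_t}$ and the indicator of $r_t\ne\chi(x_t)$. The entropy of this indicator is at most $2\sqrt{\varepsilon_t}$. Thus

$$\mathcal E/T\le C\sqrt{\mathrm{Reg}_0/T}.$$

If $\mathrm{Reg}_0>\sqrt{TN_2}$, the claimed bound already holds. Otherwise, $T\ge N_2^5$ gives $\mathcal E/T\le C/N_2$. Since $|\Theta|\le N_2$, Lemma 10 applies and yields

$$\eta\le C\beta\Big(\frac1{N_2}+\frac1\rho\Big)\le\frac{C\beta}{e+\rho}.$$

Lemma 9, Lemma 7 and (5) complete the proof. ∎

### A.8 Proof of Proposition 6

We restate the instance with signs. The context $x\in\{\pm1\}^N$ is uniform and $f_i(x)=x^i$. An independent fair sign $Y$ is the action that pays $1$, and the other action pays $0$. For a hidden pair $(i^\star,j^\star)$, policy $g_{j^\star}$ maps $x^{i^\star}$ to $Y$ with probability $\frac12+\Delta$. Independently, it maps $-x^{i^\star}$ to $Y$ with probability $\frac12-\Delta$. The other maps $g_j(\cdot,z)$ are independent and have the same marginal law.

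Put $w^j=g_j(+1,z)$. Conditioning on $x^{i^\star}$ shows that $(x,w)$ is uniform on $\{\pm1\}^{2N}$ and that

$$\mathbb E[Y\mid x,w]=2\Delta\,x^{i^\star}w^{j^\star}.$$

Any policy pair, and any play based on $(x,w)$, has regret at most $2\Delta$ per round. We may therefore assume that $\delta=N/(\Delta^2T)<1$.

In stage $l=1,2,\dots$, the players hold private candidate sets $I$ and $J$ of size $q_l=\lceil N/2^{l-1}\rceil$. The stage lasts $\lceil Cq_l\Delta^{-2}\ln(2^l/\delta)\rceil$ rounds. Player 1 recommends the majority $r$ of $(x^i)_{i\in I}$, and Player 2 plays the majority $a$ of $(w^j)_{j\in J}$. Ties are broken by fair coins. Both infer $Y$ from the reward.

Player 1 scores $i\in I$ by the average of $Yax^i$ over the stage. Player 2 scores $j\in J$ by the average of $Yrw^j$. Each keeps the $q_{l+1}$ best candidates. Once one candidate is left on each side, they play this pair.

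Suppose that $i^\star\in I$ and $j^\star\in J$. A majority of $q$ fair signs has correlation at least $c/\sqrt q$ with each of them. So the score of $i^\star$ has mean at least $c\Delta/\sqrt{q_l}$, while all other scores of Player 1 have mean zero.

By Hoeffding's inequality, a given $i\ne i^\star$ scores at least as high as $i^\star$ with probability at most $\delta2^{-l}$. Dropping $i^\star$ requires at least $q_l/2$ such indices. By Markov's inequality, this has probability at most $2\delta2^{-l}$. The same holds for $j^\star$, so the total failure probability is at most $4\delta$.

The stages last at most $CN\Delta^{-2}\ln(2/\delta)$ rounds in total. The regret is therefore at most

$$\frac{CN}\Delta\ln\frac2\delta+8\delta\Delta T\le C\sqrt{TN}\,\sqrt\delta\,\ln\frac2\delta\le C\sqrt{TN}.\qquad∎$$
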